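# A Lower Bound on the Wiener–Hopf Depth of Gaussian Feedback Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim asked whether the optimal feedback filter of a stationary Gaussian channel can be described as explicitly as a Wiener–Hopf solution. We give a negative answer for a broad class of formulas that do not depend on the order of the noise. Fix the input power. Consider any finite formula built from continuous pointwise operations of polynomial growth, integrals over frequency, causal projections, and optimization over a compact parameter set. If its projections are nested at most $t$ deep, it misses the feedback capacity by at least $c_0^{t+1}$ on some moving average noise spectrum with values in $[1/2,2]$. The constant $c_0>0$ depends only on the power. In contrast, uniformly well-conditioned matrix Wiener–Hopf equations can be solved to accuracy $\varepsilon$ at depth $O(\log\log(1/\varepsilon))$. Consequently, a formula with Hölder continuous operations and uniformly bounded moments gives neither the feedback capacity nor an optimal coding scheme, even if it may solve finitely many such equations exactly.

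## I. Introduction

A message is sent over the channel $Y_i=X_i+Z_i$ with average input power at most $P$. The noise $\{Z_i\}$ is stationary and Gaussian with power spectral density $S$. We index frequency by $\theta\in\mathbb T=\mathbb R/\mathbb Z$, put $z=e^{2\pi i\theta}$, write $E$ for the mean over frequency, and measure rates in nats.

Without feedback, the capacity is given by water-filling [1]:
$$
C=\min_{\lambda>0}\ \frac12E\Big[\log^+\frac\lambda S+\frac{P-(\lambda-S)^+}{\lambda}\Big].\tag{1}
$$
One integral and one scalar optimization serve every spectrum. With noiseless feedback, Kim [3] derived from the block formula of Cover and Pombra [2] that
$$
C_{FB}(S)=\sup_{S_V,B}\ \frac12E\log\frac{S_Y}{S},\qquad S_Y=S_V+|1+B|^2S,\tag{2}
$$
where $S_V\ge0$, the filter $B$ is strictly causal, and $E[S_V+|B|^2S]\le P$.

Problem (2) is infinite-dimensional. So is causal Wiener filtering, yet that problem is solved for all spectra by two nested causal projections, one of which factors the spectrum. The second closing question of the 2006 version of [3] asks whether the optimal $B$ has a description at that level. The fourth asks about links with Nevanlinna–Pick interpolation and minimum-entropy control.

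We show that no fixed number of such steps is enough. Section III defines a *formula* as a finite sequence of integrals, causal projections, and continuous pointwise operations of polynomial growth, with parameters in a compact set. Its *depth* is the largest number of nested projections. Theorem VI.1 constructs, for each $t$, two sequences of moving average (MA) spectra on which all formulas of depth $t$ agree in the limit, although the feedback capacities stay apart. Hence
$$
\sup_S|F(S)-C_{FB}(S)|\ge c_0^{\,t+1}
$$
for every formula $F$ of depth $t$, whatever its size. This holds at every fixed power and, with a suitable $c_0$, in every uniform neighborhood of white noise.

The exponential rate has a further consequence. Theorem VII.1 shows that well-conditioned linear operator equations, including matrix Wiener–Hopf and Hankel equations, admit approximations whose error decays *doubly* exponentially in the depth. Under Hölder and moment conditions, adding exact solutions of these equations to the formula therefore does not help. Corollary VII.1 gives the corresponding statements for the optimal pair $(S_V,B)$.

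Most earlier work fixes the order of the noise. Butman [5] extended the scheme of Schalkwijk and Kailath [4] to autoregressive noise, and Yang, Kavčić, and Tatikonda [6] developed a state-space approach. Kim [3] solved the first-order autoregressive moving average case in closed form. For higher orders, Liu and Han [7] described the optimal filter, Li and Elia [8] gave numerical bounds, and Gattami [9] and Sabag, Kostina, and Hassibi [10] obtained finite convex programs. Su and Han [14] recently connected the problem with Hermite interpolation. The size of these descriptions grows with the order, whereas we ask for one formula valid for all orders.

Derpich and Østergaard [11] found a gap in Kim's argument for removing $S_V$. It has since been addressed by Fay and Sabag [12] and by Su, Xu, and Han [13], who also work with Schur functions. We use only (2), which the gap does not affect. Hardness and uncomputability results are known for finite-state channels with feedback [15], [16]. We know of no earlier lower bound of the present kind for Gaussian channels.

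Three ideas are borrowed. Grading expressions by nesting depth, and building pairs that agree up to a given depth, follows the work of Hoover and Keisler [17] on conditional expectations. The passage between a circle and an ordered torus comes from harmonic analysis [18]–[20]. The doubling in Lemma VII.1 is a form of Newton's method for factorization [21] and of Fer's product expansion [22]. The new ingredient is a threshold effect in the feedback capacity of second-order MA noise, which can be cascaded with only a constant factor of attenuation per stage.

Section II collects preliminaries, and Section III defines formulas. Section IV expands the capacity around white noise. Section V extracts the threshold effect, and Section VI proves the lower bound. Section VII treats operator equations and coding schemes.

## II. Mathematical Preliminaries

Fix $P>0$ and $0<\Delta\le1/2$, and put $r=(1+P)^{-1/2}$. Let $\mathcal S$ be the set of real even trigonometric polynomials $S$ with $|S-1|\le\Delta$. These are MA spectra. In Sections IV–VI, unnamed constants depend only on $P$ and $\Delta$. For complex numbers we write $\langle u,v\rangle=\operatorname{Re}(\bar uv)$.

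### A. Causality and Schur Functions

A function on $\mathbb T$ is *causal* if its Fourier coefficients of negative index vanish. It is *strictly causal* if its mean vanishes as well. Let $\Pi$ be the orthogonal projection onto the strictly causal functions, and call $f$ *anticausal* if $\Pi f=0$. Then
$$
2\Pi f=f-Ef+iHf,\qquad Hf(\theta)=\text{p.v.}\!\int f(\theta')\cot\pi(\theta-\theta')\,d\theta'.\tag{3}
$$
By the theorem of M. Riesz, $\Pi$ is bounded on $L^p$ for $1<p<\infty$.

A *Schur function* is a causal function bounded by $1$. By Schur's algorithm [23], the first three coefficients of Schur functions are exactly the triples
$$
w,\qquad(1-|w|^2)\gamma,\qquad(1-|w|^2)\big((1-|\gamma|^2)\gamma'-\bar w\gamma^2\big)\tag{4}
$$
with $|w|,|\gamma|,|\gamma'|\le1$. Each triple is attained by a rational function given explicitly by these parameters.

### B. Causality on a Torus

On $\mathbb T^{d+1}$, with coordinates $\theta_0,\dots,\theta_d$, call an index $k\in\mathbb Z^{d+1}$ positive if its first nonzero entry is positive. Causality, Schur functions, and $\Pi$ are defined as before. Products of causal functions are causal, and their means multiply. Let $E_j$ average over the coordinates of index at most $j$, and let $\Pi_j$ be the one-variable projection in $\theta_j$. Then
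$$
\Pi=\sum_j\Pi_jE_{j-1}.\tag{5}
$$

For $M\ge1$, put $D=4M+1$ and $\pi_M(\theta)=(D^d\theta,\dots,D\theta,\theta)$. If all $|k_j|\le2M$, the integer $\sum_jk_jD^{d-j}$ has the same sign as $k$. So for a trigonometric polynomial $G$ of degree at most $2M$ in each variable,
$$
E(G\circ\pi_M)=EG,\qquad\Pi(G\circ\pi_M)=(\Pi G)\circ\pi_M.\tag{6}
$$
It follows that $E(G\circ\pi_M)\to EG$ for continuous $G$, and that Riesz's theorem holds on the torus.

Let $\mathcal F_M$ be the product of Fejér kernels of degree $M$. For bounded $s$ on the torus, define
$$
s_M=(\mathcal F_M*s)\circ\pi_M.
$$
This is a trigonometric polynomial on $\mathbb T$ with $Es_M=Es$ and $\|s_M\|_\infty\le\|s\|_\infty$. It is real and even if $s$ is.

We record two standard facts.

**Lemma II.1.** *On a torus of any dimension:*

*(i) The norm of $\Pi$ on $L^4$ is less than $1.6$.*

*(ii) If $0\le y\in L^2$, then $\Omega=\exp(-Ey-2\Pi y)$ is a Schur function with $|\Omega|=e^{-y}$ and $\|1-\Omega\|_2^2\le2Ey$.*

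*Proof.* (i) Let $f$ be a trigonometric polynomial with $\|f\|_4=1$. Let $f_+=\Pi f$ and $f_-=f-f_+$ have $L^4$ norms $a$ and $b$. Since $f_+^2$ and $f_-^2$ are orthogonal,
$$
a^4+b^4=\|f(f_+-f_-)\|_2^2\le(a+b)^2\le2a^2+2b^2.
$$
Thus $(a^2-1)^2\le2$.

(ii) The real part of the exponent is $-y$. If $y$ is a trigonometric polynomial, the exponential series shows that $\Omega$ is causal with mean $e^{-Ey}$. Fejér approximation and bounded convergence extend this to all $y$. Finally, $\|1-\Omega\|_2^2\le2-2e^{-Ey}\le 2Ey$. ∎

### C. The Variational Problem

In [3], $B$ is a real polynomial and $S_V$ is even. For $S\in\mathcal S$, the value of (2) is unchanged if we allow all strictly causal $B\in L^2$ and all $S_V\ge0$. Indeed, the problem is concave in $(S_Y,B)$ and invariant under $f(\theta)\mapsto\overline{f(-\theta)}$, so any pair can be symmetrized. One can then add a small constant to $S_V$ and approximate $B$ by polynomials. We use this larger feasible set.

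The feedback capacity is concave in the power and is at most twice the nonfeedback capacity [2]. On $\mathcal S$ it is therefore at most twice the power. Concavity then gives, for every power $P'$,
$$
C_{FB}(S;P')\le C_{FB}(S;P)+2(P'-P)^+.\tag{7}
$$

## III. Closed-Form Solutions Revisited

Let $A$ be a compact metric space of parameters. A *pointwise map* is a continuous vector-valued function $\varphi(a,x)$ of $a\in A$ and a complex vector $x$, with $|\varphi(a,x)|\le C(1+|x|)^\nu$ for some $C$ and $\nu$.

Starting from $x_0=(z,S)$, a finite list of *instructions*
$$
x_k=E\,\varphi_k(a,x_0,\dots,x_{k-1})\qquad\text{or}\qquad x_k=\Pi\,\varphi_k(a,x_0,\dots,x_{k-1})
$$
produces functions $x_1,\dots,x_K$ of frequency. The depth of $x_0$ is zero. The depth of $x_k$ is the largest depth of an argument used by $\varphi_k$, increased by one if the instruction is a projection. A *term* is a pointwise map applied to some of the $x_k$, and its depth is the largest of their depths.

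A *formula* consists of such a list, ending with a mean, and a real functional $\Phi$ that is continuous in the supremum norm on $A$. Its value is
$$
F(S)=\Phi(a\mapsto x_K),
$$
and its depth is the largest depth of an $x_k$. The Appendix shows that $x_K$ is continuous in $a$. The functional $\Phi$ may take maxima and minima, or solve an equation whose slope is bounded away from zero. All parts of a formula may depend on $P$.

Since $S$ takes values in $[1/2,2]$, expressions such as $\log S$ and $1/S$ are allowed. The water-filling formula (1), in which $\lambda$ may be confined to $[1/2,P+2]$, has depth zero. The spectral factor $\sqrt S\exp(i\operatorname{Im}\Pi\log S)$ is a term of depth one. The causal Wiener filter has depth two.

For MA noise of a *fixed* order, $C_{FB}$ is a continuous function of finitely many covariances, so it has a formula of depth zero. A lower bound must therefore use spectra of unbounded order.

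A formula can also be evaluated on $\mathbb T^{d+1}$, with $z=e^{2\pi i\theta_d}$. The next lemma, proved in the Appendix, lets us build our examples there.

**Lemma III.1.** *If $s$ is a bounded real function on $\mathbb T^{d+1}$, then $F(1+s_M)\to F(1+s)$ for every formula $F$.*

## IV. Feedback Capacity near White Noise

For real integrable $s$ on the circle or on a torus, define
$$
J(s)=\sup\{E[s\operatorname{Re}\Theta]:\ \Theta\text{ is a Schur function},\ E\Theta=r\}.
$$
This functional is positively homogeneous and $1$-Lipschitz on $L^1$.

**Proposition IV.1.** *Uniformly over $S=1+s\in\mathcal S$,*
$$
C_{FB}(S)=-\log r-\tfrac12(1+r^2)Es+rJ(s)+O(\|s\|_\infty^2).
$$

*Proof.* We may assume that $\varepsilon=\|s\|_\infty$ is small. Put $\Theta=r(1+B)$ and $y=r^2S_Y$. Then $\Theta$ is causal with mean $r$, and the constraints in (2) become
$$
y\ge|\Theta|^2S,\qquad Ey\le1-r^2Es+2rE[s\operatorname{Re}\Theta].\tag{8}
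$$
With $\psi(y)=y-1-\log y$, the rate is
$$
-\log r+\tfrac12E[y-1-\psi(y)-s]+O(\varepsilon^2).\tag{9}
$$

For the lower bound, take a Schur function with mean $r$ and mix it with the constant $r$, giving the constant the weight $4\varepsilon/(1-r)$. The resulting $\Theta$ satisfies $|\Theta|\le1-4\varepsilon$, and $E[s\operatorname{Re}\Theta]$ changes by $O(\varepsilon^2)$. Let $y$ be the constant that gives equality in the second constraint. Then $y\ge1-3\varepsilon\ge|\Theta|^2S$ and $\psi(y)=O(\varepsilon^2)$, so (9) gives the bound.

For the upper bound, take any pair satisfying (8) with $\Psi=E\psi(y)<\infty$. Let $\Omega$ be the outer function with $|\Omega|=\max(1,|\Theta|)$ and $E\Omega=\exp E\log|\Omega|$. We have $\psi(x^2)\ge(x-1)^2$ for $x>0$, and $\psi(x^2)\le2(x-1)^2$ for $x\ge1$. Therefore
$$
\|\Omega-1\|_2^2=E|\Omega|^2-2E\Omega+1\le E\psi(|\Omega|^2)\le2\|(|\Theta|-1)^+\|_2^2\le C(\Psi+\varepsilon^2).
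$$
The Schur function $\Theta/\Omega$ lies within $\|\Omega-1\|_2$ of $\Theta$ in $L^2$, and its mean lies in $(0,r]$. Mixing it with the constant $1$, with weight $O(\|\Omega-1\|_2)$, restores the mean $r$. Thus
$$
E[s\operatorname{Re}\Theta]\le J(s)+C\varepsilon(\sqrt\Psi+\varepsilon).
$$
Substitute this in (8) and (9), and use $C\varepsilon\sqrt\Psi-\Psi/2\le C^2\varepsilon^2/2$. ∎

**Lemma IV.1.** *If $s$ is a bounded real function on a torus, then $J(s_M)\to J(s)$.*

*Proof.* If $\Theta$ is admissible on the torus, then $\Theta_M$ is admissible on the circle. By (6), $E[s_M\operatorname{Re}\Theta_M]\to E[s\operatorname{Re}\Theta]$. Hence $\liminf J(s_M)\ge J(s)$.

Conversely, let $\Theta$ be admissible on the circle, and put
$$
\tilde\Theta(\omega)=\int\mathcal F_M(\omega-\pi_M(\theta))\,\Theta(\theta)\,d\theta.
$$
The kernel is nonnegative and integrates to $1$ in $\theta$ by (6), so $|\tilde\Theta|\le1$. The coefficient of $\tilde\Theta$ at $k$ is $\hat{\mathcal F}_M(k)\hat\Theta(\sum_jk_jD^{d-j})$, so $\tilde\Theta$ is causal with mean $r$. Since $E[s\operatorname{Re}\tilde\Theta]=E[s_M\operatorname{Re}\Theta]$, we get $J(s_M)\le J(s)$. ∎

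## V. Second-Order MA Noise Spectrum

For $s$ of degree two, the extremal Schur function has degree two or one, according to whether $|\gamma|<1$ or $|\gamma|=1$ in (4). We use the transition between these cases as a switch.

A *label* is a map $N:\mathbb C\to\mathbb C$ with an associated cost $L_N$, of the form
$$
N(v)=c+\kappa n(\langle n,v\rangle+\tau)^+,\qquad L_N(v)=|v|^2+2\langle c,v\rangle+\kappa\big((\langle n,v\rangle+\tau)^+\big)^2,
$$
where $|c|\le2$, $|n|=1$, $0\le\kappa\le2$, and $0\le\tau\le1$. The cost is convex, with gradient $2(v+N(v))$. Define
$$
\xi_\pm=\pm\sqrt{\tfrac{1+r^2}2}+i\sqrt{\tfrac{1-r^2}2},\qquad n_\pm=\frac{r-\xi_\pm}{|r-\xi_\pm|},\qquad\kappa_\pm=\frac{|r-\xi_\pm|^2}{1-r\operatorname{Re}\xi_\pm},
$$
and $\beta=(1-r^2)\operatorname{Im}\xi_\pm$. Direct computation gives
$$
|\xi_\pm|=1,\qquad\langle n_+,n_-\rangle=0,\qquad\operatorname{Im}n_+\le-1/\sqrt2,\qquad1-r\le\kappa_\pm\le1+r.\tag{10}
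$$
A label is *standard* if either $\kappa=0$, or $c$ is real and $(n,\kappa)$ is $(n_+,\kappa_+)$ or $(n_-,\kappa_-)$.

**Lemma V.1.** *Let $\delta>0$ be small. To each standard label $N$ one can assign, measurably, a number $K_N$ and a real trigonometric polynomial $s_N$ of degree two, both $O(1)$, with the following property. Let $V_N(w)$ be the maximum of $E[s_N\operatorname{Re}\phi]$ over Schur functions $\phi$ with mean $w$. Then, for $|r+\delta v|\le1$,*
$$
V_N(r+\delta v)=K_N-\delta\beta\operatorname{Im}v-\delta^2\ell_N(v),
$$
*where*
$$
\ell_N(v)\ge|v|^2-4|v|,\qquad|\ell_N(v)-L_N(v)|\le C\delta(1+|v|)^3.\tag{11}
$$

*Proof.* Take $s_N=\sigma+2\operatorname{Re}(z^2+2\lambda z)$ with $\sigma$ real. Put $Q_w(\gamma)=|\gamma|^2+\langle w,\gamma^2\rangle$. By (4),
$$
V_N(w)=\sigma\operatorname{Re}w+(1-|w|^2)\max_{|\gamma|\le1}\big[1+2\langle\lambda,\gamma\rangle-Q_w(\gamma)\big].
$$
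For $|w|<1$, the unconstrained maximizer solves $\gamma+w\bar\gamma=\lambda$, so it equals $\gamma_*=(\lambda-w\bar\lambda)/(1-|w|^2)$. Completing the square gives
$$
V_N(w)=1+|\lambda|^2-|w|^2+\langle\sigma-\lambda^2,w\rangle-W(w),\qquad W(w)=(1-|w|^2)\min_{|\gamma|\le1}Q_w(\gamma-\gamma_*).
$$
The first identity extends $W$ to a bounded nonnegative function on the closed disc.

Write $\lambda=\zeta+r\bar\zeta$, where $\zeta$ is the principal square root of a number $\xi$. Then $\gamma_*=\zeta$ at $w=r$, and $\operatorname{Im}\lambda^2=(1-r^2)\operatorname{Im}\xi$. Choose
$$
\operatorname{Im}\xi=\frac{\beta+2\delta\operatorname{Im}c}{1-r^2},\qquad\sigma=2r+\operatorname{Re}\lambda^2-2\delta\operatorname{Re}c.
$$
The stated identity now holds with $\ell_N(v)=|v|^2+2\langle c,v\rangle+\delta^{-2}W(r+\delta v)$, which gives the first part of (11). The second part is trivial unless $e=\delta(1+|v|)$ is small, so assume that it is. It remains to choose $\operatorname{Re}\xi$.

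If $\kappa=0$, take $\operatorname{Re}\xi=0$. Then $|\gamma_*|<1$ and $W=0$.

Otherwise $c$ is real, and we take
$$
\xi=\xi_\pm+\frac{2\delta\tau|r-\xi_\pm|}{(1-r^2)\operatorname{Re}\xi_\pm}.
$$
Differentiating $\gamma_*+w\bar\gamma_*=\lambda$ in $w$ at $(r,\xi_\pm)$ gives $d|\gamma_*|=\langle r-\xi_\pm,dw\rangle/(1-r^2)$. Since $|\zeta|=|\xi|^{1/2}$, we obtain
$$
|\gamma_*|-1=\frac{\delta|r-\xi_\pm|}{1-r^2}\big(\langle n_\pm,v\rangle+\tau\big)+O(e^2).
$$

For $|\zeta_0|=1$ and $x\ge0$, the minimum of $Q_w$ on the half-plane $\langle\zeta_0,\cdot\rangle\le-x$ is $x^2(1-|w|^2)/(1-\langle w,\zeta_0^2\rangle)$. In the definition of $W$, replace the disc by its supporting half-plane at $\zeta_0=\gamma_*/|\gamma_*|$. The new minimizer lies within $O(e^2)$ of the disc, so $W$ changes by $O(e^3)$. Therefore
$$
W(r+\delta v)=\delta^2\kappa_\pm\big((\langle n_\pm,v\rangle+\tau)^+\big)^2+O(e^3).\qquad∎
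$$

A *labelling* of $\mathbb T^d$ assigns a label $N_\omega$ measurably to each $\omega=(\theta_1,\dots,\theta_d)$. We write $N(v)$ for the function $N_\omega(v(\omega))$.

**Lemma V.2.** *For each $w\in\mathbb C$, the equation $v=w-\Pi N(v)$ has a unique solution in $L^2$. The solution satisfies $\|v\|_4\le C(1+|w|)$ and minimizes $EL_N(v)$ among causal functions with mean $w$. The response $R(w)=EN(v)$ is monotone: $\langle R(w)-R(w'),w-w'\rangle\ge0$.*

*Proof.* The equation is equivalent to $v=w+\frac12\Pi(v-N(v))$. The map $v\mapsto v-N(v)$ is pointwise $1$-Lipschitz. By Lemma II.1, the right side is a contraction on $L^2$ and on $L^4$, with constant at most $0.8$. This gives existence, uniqueness, and the bound. The identity $\Pi(v+N(v))=0$ is the optimality condition for the convex cost.

For two solutions $v,v'$ with means $w,w'$,
$$
\langle R(w)-R(w'),w-w'\rangle=E\langle N(v)-N(v'),v-v'\rangle+\|\Pi(N(v)-N(v'))\|_2^2\ge0.\qquad∎
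$$

Responses can be computed recursively. Fixing the last coordinate $\theta=\theta_d$ leaves a labelling of $\mathbb T^{d-1}$, with response $R_\theta$. A constant labelling has its own label as response. By (5), the functions $U=E_{d-1}v$ and $f=E_{d-1}N(v)$ of $\theta$ satisfy
$$
U=w-\Pi f,\qquad f(\theta)=R_\theta(U(\theta)),\qquad R(w)=Ef.\tag{12}
$$
By monotonicity, $\|U-w\|_2^2=-E\langle U-w,f\rangle\le-E\langle U-w,R_\theta(w)\rangle$. Thus
$$
\|U-w\|_2\le\|R_\theta(w)\|_2.\tag{13}
$$

We now turn labellings into spectra. Call a labelling *symmetric* if it is standard for $0<\theta_d<1/2$ and $N_{-\omega}(v)=\overline{N_\omega(\bar v)}$. Let $\chi=\operatorname{sgn}\sin2\pi\theta_d$, so that $H\chi=(2/\pi)\log|\tan\pi\theta_d|$. Let $\tilde\chi$ be $H\chi$ clipped at $\pm1/\delta$. For $0<\theta_d<1/2$, put
$$
s(\theta_0,\omega)=s_{N_\omega}(\theta_0)-\beta\tilde\chi(\theta_d),\qquad K(\omega)=K_{N_\omega},\tag{14}
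$$
and extend both functions evenly. Then $\|s\|_\infty=O(1/\delta)$.

**Proposition V.1.** *Given a symmetric labelling, let $m$ be the minimum of $EL_N(v)$ over strictly causal $v$. Uniformly in $d$ and in the labelling,*
$$
J(s)=EK-\delta^2m+O(\delta^3).
$$

*Proof.* Removing the clipping changes $s$ by $O(\delta^3)$ in $L^1$, so we remove it.

A function $\Theta$ is admissible for $J$ exactly when it is a Schur function of $\theta_0$ for almost every $\omega$ and $E_0\Theta=r+\delta v$ with $v$ strictly causal. Optimize in $\theta_0$ by Lemma V.1. The maximizers supplied by (4) depend measurably on $\omega$.

On the half $-1/2<\theta_d<0$, reflection replaces $v$ by $\bar v$ in that lemma. There we define $\ell_{N_\omega}(v)=\ell_{N_{-\omega}}(\bar v)$, and (11) still holds. The terms containing $\beta$ add up to
$$
-\delta\beta\operatorname{Im}E[(\chi+iH\chi)v]=0,
$$
because $\chi+iH\chi$ is causal. Hence $J(s)=EK-\delta^2m'$, where $m'$ is the infimum of $E\ell_N(v)$ over strictly causal $v$ with $|r+\delta v|\le1$.

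We show that $m'=m+O(\delta)$. Let $v_*$ attain $m$, so that $\|v_*\|_4\le C$. At each $\omega$, and for each allowed value of $v$,
$$
\ell_N(v)\ge L_N(v_*)+\langle\nabla L_N(v_*),v-v_*\rangle-C\delta(1+|v_*|)^3.
$$
If $|v|$ exceeds a large constant times $1+|v_*|$, this follows from the first part of (11). Otherwise it follows from the second part and convexity. The linear term has mean zero, so $m'\ge m-C\delta$.

For the reverse inequality, apply Lemma II.1(ii) to $y=\log^+(\delta|v_*|/(1-r))$, which has mean $O(\delta^4)$. The function $v=\Omega v_*$ is strictly causal, with $\delta|v|\le1-r$ and $|v|\le|v_*|$. Since $|1-\Omega|\le2$,
$$
\|v-v_*\|_2\le\|v_*\|_4\|1-\Omega\|_4=O(\delta).
$$
By (11), $E\ell_N(v)\le EL_N(v)+C\delta\le m+C'\delta$. ∎

## VI. General Finite-Order MA Noise Spectrum

**Theorem VI.1.** *There is $c_0=c_0(P,\Delta)>0$ such that, for every $t\ge0$, there are sequences $S_M^0,S_M^1\in\mathcal S$ with the following properties:*

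*(i) $F(S_M^1)-F(S_M^0)\to0$ as $M\to\infty$, for every formula $F$ of depth at most $t$.*

*(ii) $|C_{FB}(S_M^1)-C_{FB}(S_M^0)|\ge3c_0^{\,t+1}$ for all large $M$.*

*In particular, every formula of depth at most $t$ differs from $C_{FB}$ by at least $c_0^{\,t+1}$ at some $S\in\mathcal S$.*

We construct labellings $T_j^b$ of $\mathbb T^j$ that carry a bit $b\in\{0,1\}$. We then show that the optimization problem detects this bit and that shallow formulas do not.

Let $(n_j,\kappa_j)$ be $(n_+,\kappa_+)$ for even $j$ and $(n_-,\kappa_-)$ for odd $j$. Small constants $0<q<\eta\le1/12$ will be chosen below. Put
$$
\Lambda=\log\frac\eta q,\qquad\kappa_j'=\frac{2\kappa_j}{2+\kappa_j},\qquad\rho_0=1,\qquad\rho_{j+1}=\rho_j\,\frac{\kappa'_{j+1}q\Lambda}{32}.
$$
By (10), $(1-r)/2\le\kappa_j'\le1$ and $n_j=\pm in_{j+1}$.

The labelling $T_0^b$ is the single label $N\equiv bn_0$. If $n_j=in_{j+1}$, define $T_{j+1}^b$ by the following table. If $n_j=-in_{j+1}$, replace $\theta_{j+1}$ by $-\theta_{j+1}$ in it.

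| Position of $\theta_{j+1}$ | Labelling of $(\theta_1,\dots,\theta_j)$ |
|---|---|
| $(0,q)$ | $T_j^0$ |
| $(q,2q)$ | $T_j^{1-b}$ |
| $\frac12+(0,q)$ | $T_j^1$ |
| $\frac12+(q,2q)$ | $T_j^b$ |
| $-x$ or $\frac12-x$, with $q<x<\eta$ | constant, with $c=0$, $n=n_{j+1}$, $\kappa=\kappa_{j+1}$, $\tau=\rho_jq/(32x)$ |
| elsewhere | $N\equiv0$ |

The first four rows are the *input arcs*. The fifth describes two *gate arcs*, each lying next to a pair of inputs. A gate is designed to respond only when both of its inputs carry $0$. This happens at one gate if $b=1$, and at neither if $b=0$. In both cases, every two antipodal input arcs carry one $0$ and one $1$.

**Lemma VI.1.** *Let $\epsilon_0=10^{-3}$ and $\epsilon_1=10^{-1}$. There are $q$, $\eta$, and $\mu\le1/60$, depending only on $P$, such that the response of $T_j^b$ satisfies*
$$
|R_j^b(w)-b\rho_jn_j|\le\epsilon_b\rho_j+\mu|w|\qquad\text{for all }j,b,w.
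$$

*Proof.* The claim holds for $j=0$. Assume it for $j$, and consider (12) for $T_{j+1}^b$. We treat the case $n_j=in_{j+1}$. In the other case, both the input signals and the kernel in (3) change sign. Constants in this proof are absolute.

Divide $w$, $U$, and $f$ by $\rho_jn_{j+1}$, and write $\kappa=\kappa_{j+1}$ and $\kappa'=\kappa'_{j+1}$. On an input arc carrying the bit $b'$,
$$
|f-ib'|\le\epsilon_{b'}+\mu|U|.\tag{15}
$$
On the gate arcs, $f=\kappa(\operatorname{Re}U+\tau)^+$ with $\tau=q/(32x)$. Elsewhere $f=0$.

By (13), $\|U-w\|_2\le C(\sqrt q+\sqrt\eta|w|)$. Let $I$ be the union of the input arcs. The Cauchy–Schwarz inequality gives
$$
\int_I(|U|+|f|)\le CX,\qquad X=q+\sqrt{q\eta}\,|w|.\tag{16}
$$

On a gate arc, (3) and (12) give $\operatorname{Re}U+\tau=Z-f/2$, where
$$
Z=\tau+\operatorname{Re}w+\tfrac12\operatorname{Re}Ef+\tfrac12H(\operatorname{Im}f).
$$
Solving $f=\kappa(Z-f/2)^+$ yields $f=\kappa'Z^+$.

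The function $\operatorname{Im}f$ is supported on $I$. Consider $\theta=-x$; the other gate is treated in the same way. On the two distant input arcs the kernel is bounded by $1$, so they contribute $O(X)$ to $Z$. The two nearby arcs contribute
$$
-\frac12\int_0^{2q}\operatorname{Im}f(\theta')\cot\pi(x+\theta')\,d\theta',\qquad\text{where}\quad\frac1{12x}\le\cot\pi(x+\theta')\le\frac1{3x}.
$$
The error $\mu|U|$ in (15) accounts for $O(\mu X/x)$ of this. If both nearby bits are $0$, the remainder has modulus at most $q\epsilon_0/(3x)\le11\epsilon_0\tau$. If at least one is $1$, the remainder is at most
$$
-\frac q{2x}\Big(\frac{1-\epsilon_1}{12}-\frac{\epsilon_0}3\Big)<-\tau.
$$
Thus, up to an error $O(|w|+|Ef|+X+\mu X/x)$, we have $|f-\kappa'\tau|\le11\epsilon_0\kappa'\tau$ in the first case and $f=0$ in the second.

The integral of $\kappa'\tau$ over one gate arc is $\rho=\kappa'q\Lambda/32$. Integrating over both gates and using (16) on $I$, we find
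$$
|Ef-b\rho|\le11\epsilon_0b\rho+C\big(\eta|w|+\eta|Ef|+X+\mu\Lambda X\big).
$$
Now $|Ef|\le\rho+|Ef-b\rho|$ and $(1+\Lambda)\sqrt{q\eta}\le2\eta$. For small $\eta$, it follows that
$$
|Ef-b\rho|\le22\epsilon_0b\rho+C_1(\eta+\mu+\Lambda^{-1})q\Lambda+C_1\eta|w|
$$
with an absolute constant $C_1\ge1$.

Choose $\mu$ and $\Lambda^{-1}$ so small that $C_1(2\mu+\Lambda^{-1})\le\epsilon_0(1-r)/64$. Then choose a sufficiently small $\eta\le\mu/C_1$, and set $q=\eta e^{-\Lambda}$. The last bound is at most $(22b+1)\epsilon_0\rho+\mu|w|$. Undoing the normalization completes the induction. ∎

Fix an even height $h\ge2$, and write $\theta=\theta_{h+1}$. Use $T_h^b$ for $0<\theta<1/2$, extend it symmetrically, and add $u\cos2\pi\theta$ to every label, where $0\le u\le\rho_h$. This is a symmetric labelling of $\mathbb T^{h+1}$. Let $m^b(u)$ be its minimum cost, as in Proposition V.1, and let $s^b$ and $K^b$ be given by (14).

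**Lemma VI.2.** *For some $u\in\{0,\rho_h\}$, we have $|m^1(u)-m^0(u)|\ge\rho_h^2/20$.*

*Proof.* Write $\rho=\rho_h$. By (12), the averaged minimizer satisfies $U=-\Pi(f+u\cos2\pi\theta)$. Here $f=R_h^b(U)$ for $0<\theta<1/2$, and $f=\overline{R_h^b(\bar U)}$ on the other half. By (13), $\|U\|_2\le3\rho$. Lemma VI.1 then gives
$$
E\big|f-b\rho(\operatorname{Re}n_++i\chi\operatorname{Im}n_+)\big|\le0.15\rho.
$$

The function $m^b$ is a minimum of affine functions of $u$. It is therefore concave, and for almost every $u$ its derivative is
$$
2E[\cos(2\pi\theta)\operatorname{Re}U]=-u/2-E\langle z,f\rangle.
$$
This is within $0.15\rho$ of $-u/2-(2/\pi)b\rho\operatorname{Im}n_+$. By (10), the derivative of $m^1-m^0$ is at least $(\sqrt2/\pi-0.3)\rho>0.15\rho$. Integrating over $[0,\rho]$ proves the lemma. ∎

**Lemma VI.3.** *For every $u$, we have $Es^0=Es^1$ and $EK^0=EK^1$. Moreover, $F(1+\varepsilon s^0)=F(1+\varepsilon s^1)$ for every real $\varepsilon$ and every formula $F$ of depth less than $h$.*

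*Proof.* For $0<\theta_{h+1}<1/2$, start from $T_h^b$ and follow the coordinates $\theta_h,\dots,\theta_{j+1}$ through the table. Put $e_j^b=1$ if they lead through input arcs to $T_j^1$, put $e_j^b=-1$ if they lead through input arcs to $T_j^0$, and put $e_j^b=0$ otherwise. Extend $e_j^b$ evenly.

Call a function *$j$-regular* if it does not depend on $b$, lies in every $L^p$ with $p<\infty$, and has period $1/2$ in each of $\theta_{j+1},\dots,\theta_h$. The table shows three things:

1. $|e_j^b|$ is $j$-regular.
2. For $j<h$, $e_j^b=G+G'e_{j+1}^b$ with bounded $(j+1)$-regular functions $G$ and $G'$.
3. For $j<h$, $e_j^b$ changes sign under $\theta_{j+1}\mapsto\theta_{j+1}+1/2$.

Let $\mathcal C_j$ consist of the pairs $(f^0,f^1)$ of the form $f^b=G+G'e_j^b$ with $j$-regular $G$ and $G'$. By property 2, $\mathcal C_j\subset\mathcal C_{j+1}$. By property 1, $\mathcal C_j$ is closed under pointwise maps, because every function of $e\in\{0,\pm1\}$ is a linear combination of $1$, $|e|$, and $e$.

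Let $j<h$ and $(f^0,f^1)\in\mathcal C_j$. Property 3 gives $E_{j+1}(G'e_j^b)=0$, so $Ef^0=Ef^1$. By (5), it also gives
$$
\Pi f^b=\Pi G+\sum_{i\le j+1}\Pi_iE_{i-1}(G'e_j^b).
$$
The first term is $j$-regular, since $\Pi$ commutes with translations. The operator in the second term acts only on $\theta_0,\dots,\theta_{j+1}$, so it preserves $\mathcal C_{j+1}$. Thus $\Pi\mathcal C_j\subset\mathcal C_{j+1}$.

Where $e_0^b\ne0$, the label is determined by $e_0^b$ and $\theta_{h+1}$. Where $e_0^b=0$, it does not depend on $b$ and has period $1/2$ in each of $\theta_1,\dots,\theta_h$. Hence $(s^0,s^1)$ and $(K^0,K^1)$ belong to $\mathcal C_0$, as does $(z,z)$. By induction, an instruction of depth $j<h$ produces a pair in $\mathcal C_j$, and every mean it takes is the same for both values of $b$. This holds for each parameter $a$. ∎

*Proof of Theorem VI.1.* Let $h$ be the even number in $\{t+1,t+2\}$, and take $u$ from Lemma VI.2. Put $\delta=c_1\rho_h^2$ with a small constant $c_1$, and set
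$$
S_M^b=1+\delta^5s_M^b.
$$
Since $\|S_M^b-1\|_\infty=O(\delta^4)$, these spectra belong to $\mathcal S$. Lemmas III.1 and VI.3 give (i).

By Proposition IV.1, Lemma IV.1, Proposition V.1, and the equalities of means in Lemma VI.3,
$$
C_{FB}(S_M^1)-C_{FB}(S_M^0)=-r\delta^7\big(m^1(u)-m^0(u)\big)+O(\delta^8)+o(1)
$$
as $M\to\infty$. For small $c_1$ and large $M$, the modulus is at least $r\delta^7\rho_h^2/40$, a constant multiple of $\rho_h^{16}$. The ratios $\rho_{j+1}/\rho_j$ are bounded below and $h\le2(t+1)$, so (ii) follows. ∎

## VII. Wiener–Hopf Equations and the Optimal Feedback Coding Scheme

One might still hope to express $C_{FB}$ through the solution of a matrix Wiener–Hopf equation or an interpolation problem. To cover this possibility, allow the further instruction
$$
x_k=g(Q)\,\varphi_k(a,x_0,\dots,x_{k-1}).
$$
Here $Q$ is a fixed noncommutative polynomial in $\Pi$ and in the operators of multiplication by bounded matrix-valued pointwise maps $W_i(a,x_0,\dots,x_{k-1})$.

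We call the result an *extended formula* if the following conditions hold uniformly in $S\in\mathcal S$ and $a\in A$.

- **Conditioning.** Each $Q$ is self-adjoint on $L^2$. Its spectrum lies in a fixed finite union $\Sigma$ of nondegenerate compact intervals, and $g$ is analytic in a neighborhood of $\Sigma$.
- **Hölder continuity.** Each pointwise map satisfies $|\varphi(a,x)-\varphi(a,x')|\le C|x-x'|^\alpha(1+|x|+|x'|)^\nu$ for some $\alpha>0$. The functional $\Phi$ is Hölder continuous on bounded sets.
- **Moments.** Each argument $\varphi_k(a,x_0,\dots,x_{k-1})$ is bounded in $L^p$ for some $p>2$. If the instruction is a mean, $p>1$ suffices.

For example, let $\Pi_+=\bar z\Pi z$ be the projection onto causal functions, and put $T=\Pi_+W\Pi_++I-\Pi_+$. If $T^{-1}$ is uniformly bounded, then $T^{-1}f=g(T^*T)T^*f$ with $g(x)=1/x$. This solves a matrix Wiener–Hopf equation, whether or not $W$ is positive. Similarly, one can apply $(I-\Gamma^*\Gamma)^{-1}$ for a Hankel operator $\Gamma=(I-\Pi_+)W\Pi_+$ of norm uniformly below $1$. This is the linear step in strictly suboptimal Nehari and Nevanlinna–Pick problems.

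**Theorem VII.1.** *For every extended formula $F$ and every $n\ge2$, there is an ordinary formula $F_n$ of depth $O(\log n)$ with $|F-F_n|\le e^{-n}$ on $\mathcal S$. The implied constant depends on $F$. Consequently, no extended formula equals $C_{FB}$ on $\mathcal S$.*

The proof rests on the fact that long linear chains of projections can be shortened.

**Lemma VII.1.** *Let $W_1,\dots,W_l$ be square matrix functions in $\bigcap_{p<\infty}L^p$, with $l<2^m$. Then*
$$
\Pi\big(W_1\Pi(W_2\cdots\Pi(W_l))\big)
$$
*can be computed from the $W_i$ by polynomial pointwise maps and projections nested at most $m$ deep.*

*Proof.* Let $U_0$ be the block matrix of size $l+1$ with $W_1,\dots,W_l$ on its first superdiagonal and zeros elsewhere. The equation $X=I+\Pi(U_0X)$ has a unique solution by nilpotence. Its upper right block is the desired expression.

Define $U_{k+1}$ by
$$
I-U_{k+1}=(I+U_k-\Pi U_k)(I-U_k)(I+\Pi U_k).
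$$
The linear terms cancel, so $U_k$ is supported on the superdiagonals of index at least $2^k$. Hence $U_m=0$.

Put $X=(I+\Pi U_0)\cdots(I+\Pi U_{m-1})$, which has depth at most $m$. The matrix $X-I$ is strictly causal. The matrix $(I-U_0)X$ is the inverse of a product of anticausal unitriangular matrices, so it is anticausal. Thus $X-I=\Pi X=\Pi(U_0X)$. ∎

*Proof of Theorem VII.1.* Constants may now depend on $F$. We show by induction that each $x_k$ can be approximated within $e^{-n}$ in $L^2$ by an ordinary term of depth $O(\log n)$, uniformly in $S$ and $a$. Assume this for $x=(x_0,\dots,x_{k-1})$, which is bounded in $L^2$ by the moment condition. We treat an operator instruction by three replacements.

First, replace $\varphi_k$ by $\varphi^R$, its composition with the radial projection onto the ball of radius $R=e^{K_1n}$. By the moment condition, a large constant $K_1$ makes the error in $x_k$ at most $e^{-n}/3$.

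Second, the Bernstein–Walsh theorem [24] provides polynomials $g_m$ of degree at most $m$ with $\sup_\Sigma|g-g_m|\le Ce^{-cm}$. They are uniformly bounded on an interval, so the moduli of their coefficients sum to at most $C^m$. For a suitable $m=O(n)$, replacing $g$ by $g_m$ adds an error of at most $e^{-n}/3$.

Third, replace $x$ by an ordinary term $x'$ with $\|x-x'\|_2\le e^{-K_2n}$. This turns $Q$ into an operator $Q'$. Let $c'>0$ be small. By Chebyshev's inequality, outside a set of measure $O(e^{-c'K_2n})$ we have
$$
|x|\le e^{c'K_2n},\qquad|x-x'|\le e^{-K_2n/2}.
$$
By Hölder continuity and boundedness, $\varphi^R$ and the $W_i$ therefore change by $O(Re^{-c''K_2n})$ in $L^4$, where $c''>0$ does not depend on $K_2$.

The operators $Q$ and $Q'$ are uniformly bounded on both $L^2$ and $L^4$. Their difference has norm $O(Re^{-c''K_2n})$ from $L^4$ to $L^2$. Telescoping each power gives
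$$
\|g_m(Q)\varphi^R(a,x)-g_m(Q')\varphi^R(a,x')\|_2\le C^mR^2e^{-c''K_2n}.
$$
This is at most $e^{-n}/3$ for a large constant $K_2$. No spectral assumption on $Q'$ is needed.

The function $g_m(Q')\varphi^R(a,x')$ is a finite sum of linear chains, each with $O(n)$ projections. By Lemma VII.1, it is a term whose depth exceeds that of $x'$ by $O(\log n)$. Means and projections need only the first and third replacements, with the truncation error measured in $L^1$ for a mean. This completes the induction.

In particular, $x_K$ is continuous in $a$. Applying the Hölder functional $\Phi$, and multiplying $n$ by a constant, gives $F_n$.

If $F=C_{FB}$ on $\mathcal S$, Theorem VI.1 would give $c_0^{\,O(\log n)}\le e^{-n}$. This fails for large $n$. ∎

The same obstruction applies to coding schemes, even when their parameters are tuned to the channel in an arbitrary way.

**Corollary VII.1.** *Let $(S_V,B)$ be given by terms depending on $S\in\mathcal S$ and $a\in A$.*

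*(i) If the terms have depth at most $t$, there is $S\in\mathcal S$ for which every $a$ that gives a feasible pair has rate at most $C_{FB}(S)-c_0^{\,t+2}$.*

*(ii) Suppose instead that the terms use extended instructions and satisfy the three conditions above, with $S_V$ and $|B|^2$ uniformly bounded in $L^p$ for some $p>1$. Then there is $S\in\mathcal S$ for which no $a$ gives an optimal pair.*

*Proof.* Replace $B$ by $\Pi B$ and $S_V$ by $(\operatorname{Re}S_V)^+$. This leaves feasible pairs unchanged and adds at most one to the depth. Let $P_a$ be the power used by the pair, and define
$$
F(S)=\max_{a\in A}\Big\{\frac12E\log\frac{\max(S_Y,1/4)}S-2E\big(\tfrac14-S_Y\big)^+-2(P_a-P)^+\Big\}.
$$
Adding $(1/4-S_Y)^+$ to $S_V$ and applying (7) shows that $F\le C_{FB}$. On the other hand,
$$
\log\max(y,1/4)-4(1/4-y)^+\ge\log y,
$$
so $F(S)$ is at least the rate of every feasible pair in the family. In case (i), $F$ is a formula of depth at most $t+1$. In case (ii), it is an extended formula. Apply Theorem VI.1 or Theorem VII.1. ∎

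## VIII. Concluding Remarks

Nesting depth separates three kinds of problems. Water-filling and scalar Wiener filtering are solved exactly at bounded depth. Well-conditioned matrix Wiener–Hopf problems are solved to accuracy $\varepsilon$ at depth $O(\log\log(1/\varepsilon))$. Gaussian feedback capacity requires depth at least a constant times $\log(1/\varepsilon)$. Three questions remain.

1. We have not proved a matching upper bound. Is depth $O(\log(1/\varepsilon))$ sufficient on $\mathcal S$?

2. Theorem VII.1 requires uniform conditioning. It does not cover, for instance, the leading singular vector of a Hankel operator without a spectral gap. Can finitely many operations of that kind express the feedback capacity?

3. Our examples approach white noise as $t$ grows. Does the same lower bound hold for spectra that stay at a fixed $L^2$ distance from every white spectrum?

## Appendix: Proof of Lemma III.1

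Let $\varphi$ be a pointwise map with growth exponent $\nu\ge1$. On functions $x$ bounded in $L^{4\nu}$, the map $(a,x)\mapsto\varphi(a,x)$ is uniformly continuous from $A\times L^2$ to $L^2$, with a modulus that does not depend on the underlying torus. To see this, use uniform continuity of $\varphi$ where $|x|$ and $|x'|$ are bounded and $|x-x'|$ is small. The remaining set has small measure by Chebyshev's inequality, and its contribution is controlled by the $L^4$ bound on $\varphi$. In particular, every $x_k$ depends continuously on $a$.

Let $f_M$ be functions on the circle and $f$ a function on the torus. Write $f_M\rightsquigarrow f$ if these functions are uniformly bounded in each $L^p$ with $p<\infty$, and if for every $\varepsilon>0$ there is a continuous $G$ with
$$
\|f-G\|_2<\varepsilon,\qquad\limsup_M\|f_M-G\circ\pi_M\|_2<\varepsilon.
$$
Since $\|G\circ\pi_M\|_2\to\|G\|_2$, this implies $\limsup_M\|f_M-G\circ\pi_M\|_2\le\|f-G\|_2$ for every continuous $G$.

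Clearly $z\rightsquigarrow z$. Also $s_M\rightsquigarrow s$, because (6) gives $\|s_M-G\circ\pi_M\|_2=\|\mathcal F_M*s-G\|_2$ for a fixed trigonometric polynomial $G$ and large $M$. By (6) and Riesz's theorem, the relation is preserved by $E$ and $\Pi$.

Suppose that $a_M\to a$ and $f_M\rightsquigarrow f$. Let $G$ be a Fejér mean of $f$ of high degree. Then $\|G\circ\pi_M\|_p\to\|G\|_p\le\|f\|_p$. By the first paragraph, the continuous functions $\varphi(a,G)$ witness
$$
\varphi(a_M,f_M)\rightsquigarrow\varphi(a,f).
$$

By induction over the instructions, the final mean for $(1+s_M,a_M)$ converges to the final mean for $(1+s,a)$. Since $A$ is compact and the limit is continuous in $a$, the convergence is uniform on $A$. Continuity of $\Phi$ completes the proof. ∎
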